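\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cF}{\mathcal F}
\newcommand{\cM}{\mathcal M}
\newcommand{\cD}{\mathcal D}
\newcommand{\bq}{\mathbf q}
\newcommand{\ve}{\varepsilon}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Eigenvalue distributions at the hard edge Pearcey transition\\ for all $\beta>0$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the Laguerre $\beta$-ensemble whose source is a multiple of the identity, at the critical time when its spectrum reaches the origin. For every $\beta>0$, the limiting distribution of each of the smallest eigenvalues is expressed through explosion probabilities of a diffusion driven by one Brownian motion. The same probabilities determine the limit in law of the characteristic polynomial, and hence the joint law of the eigenvalues. For the smallest eigenvalue we also obtain a characterisation by a linear partial differential equation, and the leading large gap asymptotics. The case $\beta=1$ gives the limit law of the least singular value of a real Ginibre matrix shifted by a real number at the edge of the circular law.
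\end{abstract}

\section{Introduction}

\subsection{The Laguerre process and its critical time}

Let $Z(t)$ be a $p\times N$ matrix, $p\ge N$, of independent real ($\beta=1$) or complex ($\beta=2$) Brownian motions, and let $A$ be a fixed matrix of the same size. Put $\theta=\beta/2$ and $\Delta(x)=\prod_{i<j}(x_j-x_i)$. With a suitable unit of time, the eigenvalues of $(Z(t)+A)^*(Z(t)+A)$ have the density
\begin{equation}\label{pdf}
\frac{t^{-cN}}{Z_{a,N}}\prod_{i=1}^N x_i^{a-1}e^{-(x_i+f_i)/t}\,|\Delta(x)|^\beta\,
{}_0\cF_1^{(2/\beta)}\Big(c;\frac xt;\frac ft\Big),\qquad c=a+\theta(N-1).
\end{equation}
Here $a=\theta(p-N+1)$ and the $f_i$ are the eigenvalues of $A^*A$. The remaining notation is explained in Appendix \ref{appA}. Formula \eqref{pdf} defines a probability density for all $\beta>0$ and $a>0$, called the Laguerre $\beta$-ensemble with source $f$; see \cite[Ch.~11 and 13]{Fo}. Throughout, $\beta$ and $a$ are arbitrary fixed positive numbers, and $\nu=a/\theta$.

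When all the $f_i$ have the same positive value, the eigenvalues begin as a cluster away from the origin and arrive there at a critical time. By scaling we may take $t=1$. The critical window, and the scaled eigenvalues $\lambda_1\le\dots\le\lambda_N$, are then specified by
\begin{equation}\label{crit}
f_1=\dots=f_N=\theta\big(N+\tau_N\sqrt N\big),\qquad \tau_N\to\tau\in\R,\qquad \lambda_k=\sqrt N\,x_k/\theta .
\end{equation}
Positive $\tau$ corresponds to times before the arrival. For an example, let $X$ be a real $N\times N$ matrix with independent centred Gaussian entries of variance $1/N$, and let $z$ be real with $z^2=1+\tau_N/\sqrt N$. The squared singular values of $X-z$, multiplied by $N^{3/2}$, are the $\lambda_k$ for $\beta=1$ and $a=1/2$.

\subsection{Eigenvalue distributions --- earlier work}

Forrester and Liu \cite[Theorem 3.1]{FL} detected this transition for all $\beta>0$ in averaged products of characteristic polynomials. They used a duality formula to express the limits as multiple integrals. For one polynomial the limit is proportional to
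\begin{equation}\label{FLB}
\mathsf B(s)=\int_0^\infty u^{\nu-1}e^{-\tau u-u^2/2}\,{}_0F_1(\nu;-us)\,du .
\end{equation}
Such averages do not by themselves give the distribution of any eigenvalue.

For $\beta=2$ the eigenvalues are determinantal, and the limit is the hard edge Pearcey process \cite{DF,KMW,DV}; see \cite{Ku} for recent work. Its gap probability is connected with integrable systems \cite{Gi,DXZ}, and its large gap expansion was found by Yao and Zhang \cite{YZ}. For $\beta=1$, Cipolloni, Erd\H os and Schr\"oder \cite{CES} proved an optimal lower tail bound for $\lambda_1$ by superbosonization. That bound is an input to edge universality for non-Hermitian matrices. We know of no earlier description of the limiting distribution for any $\beta\neq2$.

At the ordinary soft and hard edges, general $\beta$ is understood through Riccati diffusions \cite{RRV,RR} and the associated linear equations \cite{BV,RR2}. These come from the sparse matrix models of \cite{DE}, whose construction does not accommodate a source of full rank.

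\subsection{Eigenvalue distributions --- an exploding diffusion}

We show that a diffusion description nevertheless exists at the transition. Let $B$ be a standard Brownian motion, and consider the It\^o system
\begin{equation}\label{main}
dq=\frac{2}{\sqrt\beta}\,q\,dB+\Big(q^3-\tau q^2+\frac{2(1-a)}{\beta}\,q+s\Big)dt,\qquad d\tau=q\,dt,\qquad ds=-s\,dt .
\end{equation}
Under \eqref{crit}, $\lambda_1$ converges in distribution to a variable $\Lambda_1$ with
\[
\PP(\Lambda_1>s)=\PP\big(\text{the solution of \eqref{main} started from }(0,\tau,s)\text{ never explodes}\big),\qquad s>0 .
\]
The transition parameter $\tau$ is thus a coordinate of the diffusion, and is moved by $q$. The $k$-th eigenvalue requires $k-1$ further coordinates but no further noise (Theorem \ref{thm1}). An integral transform of the explosion probabilities determines the joint law of all the limiting eigenvalues (Theorem \ref{thm2}). As an application we prove that for fixed $\tau$
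\[
\log\PP(\Lambda_1>s)\sim-\frac{9\beta}{2^{17/3}}\,s^{4/3},\qquad s\to\infty,
\]
together with an extension to $\tau$ of order $s^{1/3}$ (Theorem \ref{thm3}). All results concern one time and the scalar source \eqref{crit}. The finitely many exceptional source values allowed in \cite{FL} are not treated.

The method is to subtract auxiliary rank one perturbations from the ensemble. For a scalar source, the Bessel transform of the perturbed spectrum is a product of functions of one variable. This gives an exact second order equation at finite $N$, in which only the size of one perturbation is differentiated twice. The number of variables in the equation does not depend on $N$, and its operator generates a diffusion.

Several ideas used here come from earlier work. The size of a spike serves as the state of a diffusion in \cite{BV,RR2}. The computation behind our equation is of the kind Kaneko \cite{Ka} made for Selberg integrals. It produces an equation of Belavin--Polyakov--Zamolodchikov type, whose relevance to $\beta$-ensembles is discussed in \cite{Ru}. Reading one such equation as a martingale property is standard for Schramm--Loewner evolutions \cite{BB,Du}.

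Section \ref{sec2} derives the equation. Section \ref{sec3} treats individual eigenvalues, Section \ref{sec4} the characteristic polynomial, and Section \ref{sec5} large gaps. The appendices collect what we need on special functions and on singular stochastic equations.

\section{A differential equation at finite $N$}\label{sec2}

In this section $N$ is fixed, $\ve=N^{-1/2}$, and we write $\tau$ for $\tau_N$ and $b=N+\tau\sqrt N>0$. We abbreviate ${}_0\cF_0^{(2/\beta)}$ to $\cF$. The \emph{transform} of a random ordered vector $\lambda\in\R^N$ is the function $\E\,\cF(\theta\lambda;z)$ of $z\in(i\R)^N$. It determines the law of $\lambda$.

A \emph{spike} of size $q>0$ replaces $\lambda$ by the ordered spectrum $\lambda'$ of the real symmetric matrix
\begin{equation}\label{spike}
\diag(\lambda)-\frac q\theta\,vv^T,\qquad v=(\sqrt{\gamma_1},\dots,\sqrt{\gamma_N})^T,
\end{equation}
where the $\gamma_j$ are fresh independent Gamma variables of shape $\theta$. This is the usual general $\beta$ version of subtracting a Gaussian rank one matrix \cite{FR,Fo13}. For given $\gamma$, the vector $\lambda'$ is increasing in $\lambda$, is decreasing in $q$, and interlaces $\lambda$. The following lemma is a limiting form of the Pieri rule. We include a proof for completeness.

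\begin{lemma}\label{pieri}
A spike of size $q$ multiplies the transform by $\prod_j(1+qz_j)^{-\theta}$.
\end{lemma}

\begin{proof}
Fix $\lambda$, and take $z_j>0$. For $g\in\R_+^N$ let $|g|=\sum g_j$, and let $\lambda(g)$ be the spectrum of $\diag(\lambda)-\sqrt g\sqrt g^{\,T}$. We compute the limit of $A_R=R^{N\theta}\cF((\lambda,-R);(z,0))$ as $R\to\infty$ in two ways, using \eqref{branch}. Normalise the weights there to $(g_1,\dots,g_N,R)$. Then $g$ has density $C R^{-N\theta}(1+|g|/R)^{-(N+1)\theta}\prod g_j^{\theta-1}$.

First apply \eqref{branch} with $x=(\lambda,-R)$. The zeros $y$ tend to $\lambda(g)$, are at most $\max\lambda_j$, and have sum $-R|g|/(R+|g|)+O(1)$. By \eqref{elem} and dominated convergence, $A_R\to C\int\cF(\lambda(g);z)\prod g_j^{\theta-1}dg$. Next apply \eqref{branch} with $x=(z,0)$, after adding $R$ to each entry of the other argument. This gives
\[
A_R=R^{N\theta}\,\E\Big[\exp\Big(-\frac{R\sum g_jz_j}{R+|g|}\Big)\cF(y;\lambda)\Big]\longrightarrow C\,\Gamma(\theta)^N\cF(\lambda;z)\prod_j z_j^{-\theta},
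\]
since now $y\to z$. Equate the two limits, replace $z_j$ by $\theta z_j+\theta/q$, and use $\sum\lambda_j(g)=\sum\lambda_j-|g|$. This is the claim for $z_j>0$, and it extends to $\operatorname{Re}z_j\ge0$ by analyticity.
\end{proof}

In particular, the order in which several spikes are applied does not affect the law of the result. For $\bq=(q_1,\dots,q_r)$, let $\lambda^{\bq}$ be obtained from the scaled eigenvalues \eqref{crit} by spikes of these sizes. Fix $k\le\min(r,N)$ and set
\[
F_{N,k}(\bq;\tau,s)=\PP(\lambda^{\bq}_k>s).
\]
If $s$ is not an entry of $\lambda$, it is an eigenvalue of \eqref{spike} only when $q\sum\gamma_j/(\lambda_j-s)=\theta$, which has probability zero. Hence $\lambda_k^{\bq}$ has no atoms and $F_{N,k}$ is continuous.

Write $q=q_k$, $\rho=(1+\ve q)^{-1}$ and $W=2B/\sqrt\beta$. On the set where $q_j\ge q$ for $j<k$ and $0<q_j\le q$ for $j>k$, consider the system
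\begin{equation}\label{sde}
\begin{aligned}
d\log q&=dW+\Big(\frac sq-\nu\rho+\rho^2q(q-\tau)+\sum_{j\ne k}\frac{q_j}{q-q_j}\Big)dt, &\qquad d\tau&=(1+\ve\tau)\rho^2q\,dt,\\
d\log q_j&=\Big(\frac{q_j}{q_j-q}-\rho\Big)dt\quad(j\ne k), & ds&=-\rho s\,dt .
\end{aligned}
\end{equation}
We take $s\ge0$, and allow $\ve=0$ as well as $\ve=N^{-1/2}$. By Appendix \ref{appB} there is a unique solution up to a lifetime $\zeta$. The lifetime can be finite only if $\ve=0$ and $q$ is unbounded. With $E_j=q_j\partial_{q_j}$, the generator is
\begin{align*}
\cM_\ve={}&\frac1\theta E_k^2+\Big(\frac sq-\nu\rho+\rho^2q(q-\tau)\Big)E_k+\sum_{j\ne k}\Big(\frac{q_j}{q-q_j}(E_k-E_j)-\rho E_j\Big)\\
&+(1+\ve\tau)\rho^2q\,\partial_\tau-\rho s\,\partial_s .
\end{align*}

\begin{proposition}\label{mart}
For $\ve=N^{-1/2}$, the function $F_{N,k}$ evaluated along the solution of \eqref{sde} is a martingale.
\end{proposition}

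\begin{proof}
We first regularise by Dyson Brownian motion, so that the transform is multiplied by $\exp(\theta h\sum z_l^2/2)$ with $h>0$. Let $F^h$ be the corresponding probability. Integrate the series for ${}_0\cF_1$ in \eqref{pdf} term by term with \eqref{laplace}, and then use Lemma \ref{pieri}. The regularised vector $\lambda^{\bq}-s$ is found to have transform
\begin{equation}\label{phi}
\Phi(z)=\prod_{l=1}^N\phi(z_l),\qquad
\phi(z)=\Big(1-\frac z\ve\Big)^{-c}\exp\Big(\frac{\theta bz}{\ve-z}-\theta sz+\frac{\theta hz^2}2\Big)\prod_{j=1}^r(1+q_jz)^{-\theta}.
\end{equation}
Put $R(z)=(1+qz)^{-1}$ and $R_l=R(z_l)$, and let $T_l$ be the Dunkl operators in $z$. We claim that, when $q_j\ne q$ for all $j\ne k$,
\begin{equation}\label{key}
\sum_{l=1}^Nz_lT_l\big((R_l-\rho)\Phi\big)=\cM^h\Phi,\qquad
\cM^h=\cM_\ve+\frac h{q^2}E_k-\frac hq\partial_s-2\rho h\,\partial_h .
\end{equation}

Since $\Phi$ is symmetric, the left side equals $\Phi\sum_l\big[z_lT_lR_l+V(z_l)(\log\phi)'(z_l)\big]$, where
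\[
V(z)=z(R(z)-\rho)=\rho(\ve-z)(1-R(z)).
\]
Let $A=\sum(1-R_l)$ and $U=\sum R_l(1-R_l)$, so that $E_k\Phi=-\theta A\Phi$ and $E_k^2\Phi=(\theta^2A^2-\theta U)\Phi$. From $(R_l-R_m)/(z_l-z_m)=-qR_lR_m$ we get
\[
\sum_lz_lT_lR_l=-U-\theta\big(A(N-A)-U\big).
\]
The factor $(1+qz)^{-\theta}$ of $\phi$ contributes $-\theta U+\theta\rho A$. These two terms together act on $\Phi$ as $\theta^{-1}E_k^2+(N-\rho)E_k$. For the other factors we use
\[
\frac{1-R}{\ve-z}=q\rho\Big(\frac z{\ve-z}+1-R\Big),\qquad
\frac{zR}{1+q_jz}=\frac{(1+q_jz)^{-1}-R}{q-q_j},\qquad zR=\frac{1-R}q .
\]
Their contributions are as follows.
\[
\begin{array}{c|c}
\text{factor of }\phi&\text{operator acting on }\Phi\\ \hline
(1-z/\ve)^{-c}&-(\nu+N-1)\rho E_k\\
e^{\theta bz/(\ve-z)}&\ve b\,q\rho^2(\partial_b-E_k)\\
e^{-\theta sz}&(s/q)E_k-\rho s\,\partial_s\\
e^{\theta hz^2/2}&(h/q^2)E_k-(h/q)\partial_s-2\rho h\,\partial_h\\
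(1+q_jz)^{-\theta},\ j\neq k&q_j(q-q_j)^{-1}(E_k-E_j)-\rho E_j
\end{array}
\]
Finally, $\ve b\,\partial_b=(1+\ve\tau)\partial_\tau$ and $N(1-\rho)-\ve bq\rho^2=\rho^2q(q-\tau)$. This proves \eqref{key}.

Because $h>0$, the functions $\Phi$ and $(R_l-\rho)\Phi$ are Schwartz on $(i\R)^N$, and depend smoothly on the parameters. So the regularised vector, in random order, has a Schwartz density $\varrho$ with respect to $d\omega=|\Delta(x)|^\beta dx$. Inverting the Dunkl transform in \eqref{key} gives $\cM^h\varrho=-\sum_lT_l(x_l\varrho_l)$, with Schwartz functions $\varrho_l$.

Let $\psi$ be smooth, equal to a constant $w$ on $(-\infty,-1]$ and to $1$ on $[1,\infty)$. The function $g_\delta(x)=\prod_l\psi(x_l/\delta)$ is symmetric, so
\[
\int g_\delta\,\cM^h\varrho\,d\omega=\sum_l\int(x_l\partial_lg_\delta)\,\varrho_l\,d\omega .
\]
As $\delta\to0$, the functions $x_l\partial_lg_\delta$ stay bounded and tend to zero, while $g_\delta\to w^{\#\{l:\,x_l\le0\}}$ almost everywhere. Comparing powers of $w$ shows that $\cM^h$ annihilates the probability of having any given number of nonpositive entries. Hence $\cM^hF^h=0$.

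By It\^o's formula, $F^h$ is a bounded local martingale along the diffusion generated by $\cM^h$, in which $h$ is an extra decreasing coordinate. Let its initial value tend to zero. By Appendix \ref{appB} this diffusion converges, locally uniformly in time, to the solution of \eqref{sde}, which does not explode. Also $F^h\to F_{N,k}$ locally uniformly, because $\lambda_k^{\bq}$ has no atoms. So $F_{N,k}$ has constant expectation along \eqref{sde} from every starting point, and the Markov property completes the proof.
\end{proof}

\section{Transition for individual eigenvalues}\label{sec3}

The limiting distributions are expressed through the functions
\begin{equation}
F_k(\bq;\tau,s)=\PP\big(\zeta=\infty\text{ for the solution of \eqref{sde} with $\ve=0$ started from }(\bq,\tau,s)\big).
\end{equation}
For $r=k=1$ and $\ve=0$, the system \eqref{sde} is \eqref{main}.

\begin{theorem}\label{thm1}
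Let $\beta>0$ and $a>0$, and assume \eqref{crit}. The following hold as $N\to\infty$.
\begin{enumerate}[(i)]
\item For $1\le k\le r$, $q_1\ge\dots\ge q_r>0$ and $s\ge0$, we have $\PP(\lambda_k^{\bq}>s)\to F_k(\bq;\tau,s)$. The function $F_k$ is continuous.
\item For each $k$, the eigenvalue $\lambda_k$ converges in distribution to a variable $\Lambda_k\in(0,\infty)$. Taking $r=k$,
\[
\PP(\Lambda_k>s)=\lim_{\delta\downarrow0}F_k(\delta,\dots,\delta;\tau,s),\qquad s>0 .
\]
For $k=1$ this is the probability that \eqref{main}, started from $(0,\tau,s)$, never explodes.
\item For $r=k=1$, the function $F=F_1$ is smooth on $\{q>0,\ \tau\in\R,\ s>0\}$. It is the only bounded $C^2$ solution there of
\begin{equation}\label{pde}
\frac2\beta(q\partial_q)^2F+\Big(q^3-\tau q^2-\frac{2a}\beta q+s\Big)\partial_qF+q\,\partial_\tau F-s\,\partial_sF=0
\end{equation}
such that $F\to0$ as $q\to\infty$ and $F\to1$ as $(q,s)\to(0,0)$, uniformly for bounded $\tau$ and $s$.
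\end{enumerate}
\end{theorem}

The coefficients of \eqref{sde} are smooth in $\ve$, so the work lies in controlling infinite time uniformly in $N$. We do this in three lemmas. Constants may depend on $\beta$, $a$ and $r$, and on a bound $K$ for the initial value of $|\tau|$. Note that $\tau$ increases along \eqref{sde}.

We shall apply $\cM_\ve$ to sums $\sum_{j\in J}\varphi(q_j)$ with $k\in J$. In the original coordinates, the index $j$ adds $qq_j/(q-q_j)$ to the drift of $q$, and $q_j$ has drift $qq_j/(q_j-q)+(1-\rho)q_j$. So for $j\in J\setminus\{k\}$ the singular terms combine to
\begin{equation}\label{pair}
qq_j\,\frac{\varphi'(q)-\varphi'(q_j)}{q-q_j}.
\end{equation}
An index $j\notin J$ pushes $q$ down if $j<k$, and up if $j>k$.

\begin{lemma}\label{small}
Let $K>0$ and $0<\eta<1/2$. Uniformly for $|\tau|\le K$ and large $N$, the variable $S=\sum_j1/\lambda_j$ is tight. Moreover there is $\delta>0$ with the following two properties.
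\begin{enumerate}[(a)]
\item If all $q_i\le\delta$, then with probability at least $1-\eta$ we have $\lambda^{\bq}_j\ge(1-\eta)\lambda_j$ for all $j$.
\item At every state of \eqref{sde} with $q_k+s\le\delta$, we have $F_{N,k}\ge1-\eta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take $r=k=1$ and $s=0$. Then $F_{N,1}(q;\tau,0)=\PP(qM<1)$, where $M=\theta^{-1}\sum\gamma_j/\lambda_j$. There is $\bar q>0$, independent of $N$, such that $\log q$ has drift at most $-\nu/4$ while $q\le\bar q$. Start from $q_0<\bar q$, and suppose that $W_t-\nu t/4<\log(\bar q/q_0)$ for all $t$. Then $q_t$ decays exponentially, $\tau_t$ converges, and so $F_{N,1}\to1$ along the path. The probability of this event tends to one as $q_0\to0$. By Proposition \ref{mart}, $M$ is tight. So is $S$, because
\[
\E e^{-\theta uM}=\E\prod_j(1+u/\lambda_j)^{-\theta}\le\E(1+uS)^{-\theta},\qquad u>0 .
\]

By the Cauchy--Schwarz inequality, the matrix \eqref{spike} dominates $(1-qM)\diag(\lambda)$. Since $\E(M\mid\lambda)=S$, applying this $r$ times proves (a). For (b), apply the spikes $q_k,\dots,q_r$ first. By (a) and $\lambda_1\ge1/S$, all entries then exceed $s$ with high probability. By interlacing, the other $k-1$ spikes move at most $k-1$ entries into $(-\infty,s]$.
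\end{proof}

\begin{lemma}\label{large}
Given $K$, there are $L_0$ and $\ve_0>0$ with the following property. Start \eqref{sde} with $\ve\le\ve_0$, $|\tau|\le K$ and $q_k\ge L\ge L_0$. If $\ve=N^{-1/2}$, then $F_{N,k}\le k/\sqrt L$ at the starting point. If $\ve=0$, then with probability at least $1-k/\sqrt L$ the solution explodes and $q$ stays above $\sqrt L$.
\end{lemma}

\begin{proof}
Let $G=\sum_{j\le k}1/q_j$. For $\varphi(q)=1/q$ and $j<k$, the term \eqref{pair} is at most $2/q$. Suppose that $q\ge\sqrt L$ and $\tau\le K+1$. Then $\rho q\ge\frac12\min(\sqrt L,1/\ve)$ is large, and
\[
\cM_\ve G\le\frac1q\big(C-\rho^2q(q-\tau)\big)\le-\frac14\rho^2q,\qquad \frac12\rho^2q\le\cM_\ve\tau\le2\rho^2q .
\]
Hence $G_t+(\tau_t-\tau_0)/8$ is a nonnegative supermartingale until it reaches $L^{-1/2}$. It starts at or below $k/L$, so with probability at least $1-k/\sqrt L$ it never reaches that level. On this event $q>\sqrt L$, $\tau$ is bounded, and $\int_0^\zeta\rho^2q\,dt<\infty$. For $\ve=0$ this forces $\zeta<\infty$.

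For $\ve=N^{-1/2}$ we have $\zeta=\infty$, so $q$ must be unbounded on the same event. By monotonicity of spikes, $\lambda_k^{\bq}\le\lambda_N-q_k\mu$, where $-\mu$ is the $k$-th entry of the vector obtained from $0$ by $k$ unit spikes. Each of these spikes raises the rank by one, so $\mu>0$ almost surely. Thus, for fixed $N$ and bounded $\tau$, we have $F_{N,k}\to0$ as $q_k\to\infty$. The limit of the martingale in Proposition \ref{mart} therefore vanishes on the event, which gives the bound.
\end{proof}

For large $\tau$, the drift of $q$ has an unstable zero near $q=\tau$. A path following it would send $\tau$ to infinity, and neither lemma would apply. The next lemma excludes this.

\begin{lemma}\label{dich}
Let $\ve=0$. Almost surely $\tau$ is bounded on $[0,\zeta)$, and one of the following holds: either $\zeta<\infty$ and $q_t\to\infty$ as $t\uparrow\zeta$, or $\zeta=\infty$, $q$ is bounded and $\liminf_{t\to\infty}q_t=0$.
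\end{lemma}

\begin{proof}
\textbf{The region $q\le\tau$.} Take $0<\alpha<\min(1,a)$ and $G=\sum_{j\ge k}(q_j+s)^\alpha$. By concavity, the terms \eqref{pair} are nonpositive. For $q\le\tau$ we obtain
\[
\cM_0G\le\alpha(q+s)^{\alpha-2}\Big(-\frac{a-\alpha}\theta q^2+Cs(q+s)\Big)\le-c_1G+C_1s^\alpha,
\]
with $0<c_1<\alpha$. Since $\cM_0s^\alpha=-\alpha s^\alpha$, the process $e^{c_1t}(G+C_2s^\alpha)$ is a nonnegative local supermartingale in this region, for large $C_2$. Start it at each rational time and stop it on leaving the region. We conclude that, almost surely, if $q_t\le\tau_t$ for all $t$ close to $\zeta$, then $q_t=O(e^{-c_1t/\alpha})$ and $\tau$ is bounded.

\textbf{The region $q\ge\tau\ge2$.} We show that from any such state $\tau$ stays bounded with probability at least a fixed $p_0>0$. Put $X_j=q_j-\tau+1$ and $X=X_k$, and now let $G=\sum_{j\le k}1/X_j$. Initially $G\le k$. While $X>0$ we have $q\ge\max(1,X)$ and $1/X\le G\le k/X$. For $j<k$, writing $q_j=q+(X_j-X)$ bounds the term \eqref{pair} by $2q^2X^{-3}+qX^{-2}$. Therefore
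\[
\cM_0G\le\frac{q^2}{X^2}\Big(C+\frac CX-X\Big),\qquad d\langle G\rangle=\frac{2q^2}{\theta X^4}\,dt .
\]
There is $g\in(0,1)$ such that $G\le g$ implies $\cM_0G\le-q^2/(2X)\le-q/2$. In that range $G+\tau/2$ is a local supermartingale. So from a state with $G\le g/2$, the coordinate $\tau$ stays bounded with probability at least $1/2$.

In the range $g/2\le G\le k+1$, the variable $X$ is bounded above and below. For a large constant $m$ we then have $\cM_0e^{-mG}\ge c_2q^2\ge c_2q$ with $c_2>0$. Hence $\tau$ increases by a finite amount before $G$ leaves this range. Also, starting from $G\le k$, the probability of not leaving through $k+1$ is at least $e^{-mk}-e^{-m(k+1)}$. This proves the existence of $p_0$.

\textbf{Conclusion.} Let $\mathcal A$ be the event that $\tau$ is bounded. Its conditional probability given the past up to time $t$ tends to $\mathbf 1_{\mathcal A}$ as $t\uparrow\zeta$. Off $\mathcal A$, the second step therefore gives $q_t\le\tau_t$ for $t$ close to $\zeta$. By the first step, $\PP(\mathcal A)=1$.

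If $q$ is unbounded, apply Lemma \ref{large} at the hitting time of $L$, on the event $\sup|\tau|\le K$. Letting $L\to\infty$ and then $K\to\infty$ gives the first alternative. If $q$ is bounded, then $\zeta=\infty$, and $\int_0^\infty q\,dt<\infty$ gives the second.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm1}]
\textbf{Part (i).} Take any sequence of states $(\bq_N,\tau_N,s_N)\to(\bq,\tau,s)$. Drive the corresponding solutions of \eqref{sde}, with $\ve=N^{-1/2}$, and the limiting solution by the same Brownian motion. Fix $\eta>0$, and choose $K$ so that the limiting solution has $\sup|\tau_t|<K$ with probability at least $1-\eta$. By Lemmas \ref{small} and \ref{large}, there are $L$ and $\delta$ such that, for $|\tau|\le K$ and large $N$,
\[
F_{N,k}\le\eta\ \text{ on }\{q\ge L\},\qquad F_{N,k}\ge1-\eta\ \text{ on }\{q+s\le\delta\}.
\]
By Lemma \ref{dich} we can increase $L$ and decrease $\delta$ so that, outside an event of probability $\eta$, an exploding limit path has $q>2\delta$ throughout, and a non-exploding one has $q<L/2$ throughout.

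Stop the $N$-th solution when it first meets one of the two sets. The limit path enters the interior of one of them before $\zeta$, and the solutions converge uniformly on compact subintervals of $[0,\zeta)$. So, with probability at least $1-2\eta-o(1)$, the $N$-th solution stops with $|\tau|\le K$, in the first set if $\zeta<\infty$ and in the second otherwise. Optional stopping gives
\[
|F_{N,k}(\bq_N;\tau_N,s_N)-F_k(\bq;\tau,s)|\le3\eta+o(1).
\]
This proves convergence along every convergent sequence of states, which also implies that $F_k$ is continuous.

\textbf{Part (ii).} We first show that $F_k(\bq;\tau,s)\to0$ as $s\to\infty$. Take $L$ large, and stop the limiting solution when $q=L$ or $t=1/L$. Until then $\tau$ increases by at most $1$, the sum $\sum q_j$ is at most a constant $C_L$, and its drift is at least $s/2-C_L$. The expected stopping time is therefore $O(1/s)$, and $q$ reaches $L$ with probability tending to one. Lemma \ref{large} gives $\limsup_{s\to\infty}F_k\le k/\sqrt L$, as required.

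Now let $r=k$ and $\bq=(\delta,\dots,\delta)$. For $\delta$ small in terms of $\eta$, Lemma \ref{small}(a) gives
\[
F_{N,k}(\bq;\tau_N,s)\le\PP(\lambda_k>s)\le F_{N,k}(\bq;\tau_N,(1-\eta)s)+\eta .
\]
As $\delta\downarrow0$, the continuous functions $F_k(\bq;\tau,\cdot)$ increase to a nonincreasing function, which is therefore right-continuous. The two inequalities show that it vanishes at infinity, and that $\PP(\lambda_k>s)$ converges to it at its continuity points. Tightness of $S$ shows that $\Lambda_k>0$.

For $k=1$ and $s>0$, the coefficients of \eqref{main} are smooth at $q=0$, and the solution started there is positive for $t>0$. The Markov property at a small time, together with the continuity of $F_1$, shows that the non-explosion probability is continuous at $q=0$.

\textbf{Part (iii).} By the Markov property, $F$ is a local martingale along \eqref{main}. So it solves the backward equation \eqref{pde} in the sense of distributions. Let $\mathsf X$ be the first order part of \eqref{pde}. Modulo $\partial_q$ we have $[q\partial_q,\mathsf X]=q\partial_\tau$, so $q\partial_q$, this bracket and $\mathsf X$ span the tangent space. By H\"ormander's theorem \cite{Ho}, $F$ is smooth. The boundary conditions follow from Lemmas \ref{small} and \ref{large}.

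Any bounded $C^2$ solution with the same boundary behaviour is a bounded local martingale along \eqref{main}. By Lemma \ref{dich}, its limit as $t\uparrow\zeta$ is $\mathbf 1_{\{\zeta=\infty\}}$. Taking expectations shows that it equals $F$.
\end{proof}

\begin{remark}
If the term $q^3$ is removed from \eqref{main} and $\tau$ is frozen at $-1$, then $s_t/q_t$ is the hard edge Riccati diffusion of \cite{RR}. There is also a direct link with \eqref{FLB}. That function satisfies $\partial_\tau\mathsf B=s\mathsf B''+\nu\mathsf B'$ and $\partial_\tau\mathsf B'=\mathsf B+\tau\mathsf B'$. It follows that $\mathsf X(\mathsf B+q\mathsf B')=q^2(\mathsf B+q\mathsf B')$. So the surface $\mathsf B+q\mathsf B'=0$ is invariant under the noiseless flow $\mathsf X$, and it meets $q=0$ at the zeros of the limiting averaged characteristic polynomial.
\end{remark}

\section{Transition for the characteristic polynomial}\label{sec4}

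Each $F_k$ describes a single eigenvalue. Because the number of spikes is arbitrary, these functions nevertheless determine the whole limiting process. The argument is in the spirit of recovering a spectrum from the laws of its finite corners; compare \cite{AN}. Define the normalised characteristic polynomial
\[
\xi_N(z)=\prod_{j=1}^N(1+z/\lambda_j).
\]
For $u\in\R_+^r$, let $1/u$ denote the numbers $1/u_i$ in decreasing order.

\begin{theorem}\label{thm2}
Let $\beta>0$ and $a>0$, and assume \eqref{crit}. Then $\xi_N$ converges in law, for locally uniform convergence, to a random entire function $\xi$. The eigenvalues $(\lambda_1,\lambda_2,\dots)$ converge in finite-dimensional distributions to the negatives of its zeros. The law of $\xi$ is determined by the identities
\begin{equation}\label{joint}
\E\prod_{i=1}^r\xi(z_i)^{-\theta}=\frac{\prod_{i}(\theta z_i)^{1+\theta(r-1)}}{Z_{1,r}}\int_{\R_+^r}F_1(1/u;\tau,0)\,\cF(-\theta u;z)\,|\Delta(u)|^\beta\,du,
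\end{equation}
which hold for all $r\ge1$ and $z_1,\dots,z_r>0$.
\end{theorem}

\begin{proof}
For $\lambda\in\R_+^N$ and $u\in\R_+^r$, let $\Pi(\lambda;u)$ be the probability that all entries of $\lambda$ remain positive after spikes of sizes $1/u_i$. This is a continuous function, and $\E\,\Pi(\lambda;u)=F_{N,1}(1/u;\tau_N,0)$. We shall prove the duality $\Pi(\lambda;u)=\Pi(u;\lambda)$, which exchanges $N$ and $r$.

Let $\mathsf K$ be the Markov operator of these spikes, and put $m(z)=\prod_{i,j}(1+z_j/u_i)^{-\theta}$. For symmetric $g\in C_c^\infty(\R_+^N)$, set $\hat g(z)=\int g(\lambda)\cF(-\theta\lambda;z)\,d\omega(\lambda)$. Dunkl inversion writes $g$ as a superposition of the functions $\cF(\theta\lambda;z)$ with $\operatorname{Re}z_j=1$ for all $j$. By the proof of Lemma \ref{pieri}, these are eigenfunctions of $\mathsf K$ with eigenvalue $m(z)$. Hence $\widehat{\mathsf Kg}=m\hat g$. Let $g$ increase to the indicator of $\R_+^N$, and use \eqref{laplace} and analyticity. For $\operatorname{Re}z_j>0$ we obtain
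\begin{equation}\label{Pi}
\int_{\R_+^N}\Pi(\lambda;u)\cF(-\theta\lambda;z)\,d\omega(\lambda)=Z_{1,N}\prod_{j}(\theta z_j)^{-1-\theta(N-1)}\prod_{i,j}(1+z_j/u_i)^{-\theta}.
\end{equation}
For large $z$, expand the right side by the Cauchy identity \eqref{cauchy} and invert each term by \eqref{laplace}. Injectivity of the Laplace transform gives
\[
\Pi(\lambda;u)=\prod_{j=0}^{N-1}\frac{\Gamma(1+j\theta)}{\Gamma(1+(r+j)\theta)}\ \prod_{i,j}(\theta u_i\lambda_j)^\theta\sum_\kappa\frac{(-\theta)^{|\kappa|}\,b_\kappa\,P_\kappa(u)P_\kappa(\lambda)}{[1+\theta(N+r-1)]_\kappa}.
\]
The termwise operations are justified by Tonelli's theorem, since $P_\kappa$ has nonnegative coefficients. Each factor in this formula is unchanged when $(N,\lambda)$ and $(r,u)$ are exchanged. This proves the duality.

Now write \eqref{Pi} with the two vectors exchanged, and average over the eigenvalues. The result is \eqref{joint} with $\xi_N$ and $F_{N,1}$ in place of $\xi$ and $F_1$. By Theorem \ref{thm1}(i) and dominated convergence, its right side converges to that of \eqref{joint}.

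Since $|\xi_N(z)|\le e^{|z|S}$, Lemma \ref{small} and Montel's theorem show that $\xi_N$ is tight. For $z>0$ the variables $\xi_N(z)^{-\theta}$ lie in $[0,1]$, so every subsequential limit satisfies \eqref{joint}. These moments determine the joint law of the values of $\xi$ on $(0,\infty)$, and hence the law of $\xi$. The statement about zeros follows from Hurwitz's theorem, because $\xi(0)=1$ and each $\lambda_k$ is tight.
\end{proof}

\section{Large gaps at the transition}\label{sec5}

Tail asymptotics at the ordinary edges were derived from the Riccati diffusions in \cite{RRV,RRZ}. The system \eqref{main} serves the same purpose here. Write $s=4y^3$ and define
\[
I(\tau,s)=\frac{(3y-\tau)^3(9y+\tau)}{108}=\frac94y^4-2\tau y^3+\frac12\tau^2y^2-\frac{\tau^4}{108}.
\]

\begin{theorem}\label{thm3}
Let $\beta>0$ and $a>0$. Suppose that $s\to\infty$, and that the parameter $\tau$ of $\Lambda_1$ varies so that $\tau/y$ converges to a point of $(-3,3)$. Then
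\[
\log\PP(\Lambda_1>s)=-\frac\beta2\,I(\tau,s)+o(s^{4/3}).
\]
\end{theorem}

For $\beta=2$, the four terms of $-I$ agree with the corresponding terms of the expansion at fixed $\tau$ in \cite[Theorem 1.1]{YZ}.

\begin{proof}
Let $Y$ be the initial value of $y$, and replace $(q,\tau,y)$ by $(Yq,Y\tau,Yy)$. In the new variables $y_t=e^{-t/3}$, and with $E=q\partial_q$ the generator is
\[
\cM=\frac1\theta E^2+(Y^2D-\nu)E+\cD,\qquad D=q^2-\tau q+\frac sq,\qquad \cD=q\partial_\tau-s\partial_s .
\]
Let $I_0$ be the limit of the initial value of $I$. We must show that $Y^{-4}\log\PP(\Lambda_1>s)\to-\theta I_0$. Both bounds rest on the identity
\begin{equation}\label{HJ}
D^2+4\,\cD I=\frac1{q^2}\Big(q^2-\frac{\tau q}3-2y^2\Big)^2\Big(q^2-\frac{4\tau q}3+4y^2\Big),
\end{equation}
which is checked by expansion. The right side is nonnegative for $q>0$ and $\tau\le3y$.

\textbf{Upper bound.} Fix $\delta,\delta'\in(0,1)$, and let $\mathcal R=\{\delta\le y\le1,\ -3\le\tau\le3y\}$. The process leaves $\mathcal R$ by time $3\log(1/\delta)$, unless it explodes first. At the exit $I\le13\delta^2$. Put
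\[
\chi=\frac1{1+\eta(q^3+q^{-2})},\qquad H=\chi D,\qquad \psi=-\int_q^\infty H\,\frac{dq}{q}.
\]
For small $\eta$ we have, for all $q>0$ and $(\tau,y)\in\mathcal R$,
\begin{equation}\label{HJ2}
\tfrac14(2DH-H^2)+\cD I\ge\tfrac14\chi D^2+\cD I\ge-\delta' .
\end{equation}
To see this, note that $|\cD I|\le C(1+q)$. Up to a positive constant, $\chi D^2$ is at least $\min(q^4,q/\eta)$ for large $q$, and at least $\min(q^{-2},1/\eta)$ for small $q$. On the remaining compact range of $q$, use \eqref{HJ} and $\chi\to1$.

For fixed $\eta$, the functions $\psi$, $E\psi=H$, $EH$ and $\cD\psi$ are bounded. So $V=\exp(-\theta Y^4I-\theta Y^2\psi/2)$ satisfies
\[
\frac{\cM V}V=-\theta Y^4\Big(\tfrac14(2DH-H^2)+\cD I\Big)+O(Y^2)\le\theta\delta'Y^4+O(Y^2).
\]
Optional stopping at the exit from $\mathcal R$ gives, uniformly in the initial value of $q$,
\[
\log\PP(\zeta=\infty)\le-\theta Y^4\big(I_0-13\delta^2-3\delta'\log(1/\delta)-o(1)\big).
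\]
Let the initial value of $q$ tend to zero. Then let $Y\to\infty$, $\delta'\to0$ and $\delta\to0$, in this order.

\textbf{Lower bound.} Let $q_*$ be the positive root of $q^2-\tau q/3-2y^2$, and solve $\dot\tau=q_*$, $\dot y=-y/3$ from the limiting initial point. The ratio $x=\tau/y$ obeys $\dot x=x/2+\sqrt{x^2/36+2}$, which is positive for $x>-3$. So $x$ reaches $3$ at a finite time $t_0$. At that time $I=0$, $q_*=2y$ and $D=0$. Continue the path until $t_1=t_0+\delta$, keeping $q_*$ constant. Then $D<0$ at the endpoint, and by \eqref{HJ} the integral of $D^2/4$ along the path is $I_0+O(\delta^3)$.

Since $F_1$ decreases in $q$, we may start the diffusion from $q_*(0)$. On $[0,t_1]$, change the measure so that $\log q$ has drift $-Y\log(q/q_*(t))$. Under the new measure $\log q$ is Gaussian, and the process converges to the path just constructed. By Girsanov's theorem, the relative entropy of the new measure is
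\[
\frac\theta4\,\widetilde\E\int_0^{t_1}\big(Y^2D-\nu+Y\log(q/q_*)\big)^2dt=\theta Y^4\big(I_0+O(\delta^3)+o(1)\big).
\]
By the entropy inequality, the original process lies at time $t_1$ in any given neighbourhood of the endpoint with probability at least $\exp(-\theta Y^4(I_0+O(\delta^3)+o(1)))$.

It remains to show that it then survives with probability tending to one. If the neighbourhood is small, there is a fixed interval $[q',q'']$ above it on which $D\le-c_0<0$. This remains true at all later times, since $\tau$ increases and $s$ decreases. In particular $q''<\tau$. Until $q$ reaches $q''$ we thus have $d\log q\le dW+(Y^2s/q-\nu)dt$. Solving this linear inequality for $q$ gives $q_t\le\Xi\,Y^2e^{-c_1t}$, where $c_1>0$ and the finite random variable $\Xi$ depends only on $W$. So, with probability tending to one, $q''$ cannot first be reached after time $C\log Y$. To cross $[q',q'']$ earlier, during a time interval of length $l$, the process $W$ must increase by at least $\log(q''/q')+c_0Y^2l$. The probability of such an increment in $[t_1,C\log Y]$ tends to zero. Letting $\delta\to0$ completes the proof.
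\end{proof}

\section{Appendices}

\subsection{Jack polynomials and Dunkl transforms}\label{appA}

Let $P_\kappa$ be the monic Jack polynomials of parameter $1/\theta$, and let $[c]_\kappa=\prod_i(c-\theta(i-1))_{\kappa_i}$. The $P_\kappa$ have nonnegative coefficients. There are positive constants $h_\kappa$ and $b_\kappa$, independent of the numbers of variables, such that \cite{St}, \cite[Ch.~12 and 13]{Fo}
\begin{equation}\label{cauchy}
e^{\sum x_i}=\sum_\kappa\frac{P_\kappa(x)}{h_\kappa},\qquad\prod_{i,j}(1-x_iy_j)^{-\theta}=\sum_\kappa b_\kappa P_\kappa(x)P_\kappa(y).
\end{equation}
In $N$ variables, $\cF(x;z)=\sum_\kappa P_\kappa(x)P_\kappa(z)/(h_\kappa P_\kappa(1^N))$. The series ${}_0\cF_1^{(2/\beta)}(c;x;z)$ has an additional factor $1/[c]_\kappa$ in each term. The function $\cF$ is symmetric in its two arguments. For scalar $u$, and for $x\in\R_+^N$ in the inequality,
\begin{equation}\label{elem}
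\cF(x+u;z)=e^{u\sum z_j}\cF(x;z),\qquad|\cF(-x;z)|\le\exp\Big(-\min_j\operatorname{Re}z_j\sum_i x_i\Big);
\end{equation}
see \cite[Section 2]{BR}. For $a>0$, $c=a+\theta(N-1)$ and $\operatorname{Re}z_j>0$, it is proved in \cite[Theorem 3.5]{BR} that
\begin{equation}\label{laplace}
\int_{\R_+^N}\cF(-x;z)P_\kappa(x)\prod_ix_i^{a-1}\,d\omega(x)=Z_{a,N}\,[c]_\kappa\,P_\kappa(1/z)\prod_jz_j^{-c},
\end{equation}
where $d\omega=|\Delta(x)|^\beta dx$ and
\[
Z_{a,N}=\prod_{j=0}^{N-1}\frac{\Gamma(1+(j+1)\theta)\,\Gamma(a+j\theta)}{\Gamma(1+\theta)}.
\]
This Laplace transform is injective \cite{Ro20}.

The branching rule \cite{OO,GK} can be stated as follows. Let $x\in\R^{N+1}$, let $\gamma_1,\dots,\gamma_{N+1}$ be independent Gamma variables of shape $\theta$, and let $y\in\R^N$ consist of the zeros of $\sum_j\gamma_j\prod_{l\ne j}(\,\cdot-x_l)$. Then
\begin{equation}\label{branch}
\cF(x;(z,0))=\E\,\cF(y;z).
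\end{equation}

The following facts can be found in \cite{Ro,RV}. The Dunkl operators are
\[
T_l=\partial_l+\theta\sum_{m\ne l}\frac{1-\sigma_{lm}}{x_l-x_m},
\]
where $\sigma_{lm}$ exchanges $x_l$ and $x_m$. They are antisymmetric with respect to $\omega$. The Dunkl kernel $\mathcal E(x,z)$ has symmetrisation $\cF(x;z)$. The Dunkl transform $g\mapsto\int\mathcal E(x,z)g(x)\,d\omega(x)$, $z\in(i\R)^N$, is an isomorphism of Schwartz spaces. It is inverted by the same formula with $z$ replaced by $-z$, up to a constant, and it is injective on finite measures. It turns multiplication by $x_l$ into $T_l$, and $T_l$ into multiplication by $-z_l$. Dyson Brownian motion is a Feller process for every $\beta>0$, and running it for time $t$ multiplies $\E\,\cF(x;z)$ by $\exp(t\sum z_l^2/2)$.

\subsection{The singular stochastic equations}\label{appB}

Put $\ell_j=\log q_j$, and let $\epsilon_j=1$ for $j<k$ and $\epsilon_j=-1$ for $j>k$. The constraints in \eqref{sde} read $Z_j:=\epsilon_j(\ell_j-\ell_k)\ge0$. Since $(e^x-1)^{-1}-x^{-1}$ is smooth, the drift in these coordinates is $-\nabla\Psi$ plus a smooth vector field, where $\Psi=-\sum_{j\ne k}\log Z_j$ is convex. The same is true for the operator $\cM^h$ in \eqref{key}.

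We use the following result of C\'epa and L\'epingle \cite[Section 2]{CL}. Let $\Psi$ be convex and lower semicontinuous, $C^1$ on a nonempty open convex set and infinite outside it. A stochastic equation with Lipschitz coefficients, additional drift $-\nabla\Psi$ and normal reflection at the boundary has a unique strong solution from every point of the closure. The solution spends zero time on the boundary, and $|\nabla\Psi|$ is locally integrable along it. By localisation, this applies to \eqref{sde} up to the time $\zeta$ at which the solution leaves all compact sets.

The reflection term is in fact zero. It adds $\epsilon_j\,dL_j$ to $d\ell_j$ and $-dL$ to $d\ell_k$, where $L_j$ increases only on $\{Z_j=0\}$ and $L=\sum\epsilon_jL_j$. Since $\int dt/Z_j<\infty$, the occupation formula shows that $Z_j$ has no local time at $0$. Tanaka's formula then gives $\mathbf 1_{\{Z_j=0\}}dZ_j=0$, that is, $dL_j=-\epsilon_j\mathbf 1_{\{Z_j=0\}}dL$. Multiplying by $\epsilon_j$ and summing yields $(1+\#\{j:Z_j=0\})\,dL=0$. So $L$ and all the $L_j$ vanish.

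For two solutions driven by the same Brownian motion, the noise cancels in their difference. By convexity, the term $-\nabla\Psi$ can only decrease their distance. Gronwall's inequality therefore shows that solutions depend continuously on the starting point and on $\ve$, uniformly on compact subintervals of $[0,\zeta)$.

Finally, suppose that $s\ge0$ and that $q$ is bounded on a bounded time interval. Then $\tau$ is bounded there. So is each $q_j$, because $\log q_j$ has drift at most $2$ when $q_j\ge2q$. The singular terms cancel in $\sum_j\ell_j$, whose drift is thus bounded below. Hence every $\ell_j$ is bounded, and $\zeta$ can be finite only if $q$ is unbounded. For $\ve>0$ we have $\rho q\le1/\ve$, so $\sum q_j$ has drift at most $C(1+\sum q_j)$, and $\zeta=\infty$.

\begin{thebibliography}{99}\small

\bibitem{AN} T. Assiotis and J. Najnudel, The boundary of the orbital beta process, Mosc. Math. J. 21 (2021).

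\bibitem{BB} M. Bauer and D. Bernard, Conformal field theories of stochastic Loewner evolutions, Comm. Math. Phys. 239 (2003).

\bibitem{BV} A. Bloemendal and B. Vir\'ag, Limits of spiked random matrices I, Probab. Theory Related Fields 156 (2013).

\bibitem{BR} D. Brennecken and M. R\"osler, The Dunkl--Laplace transform and Macdonald's hypergeometric series, Trans. Amer. Math. Soc. 376 (2023); arXiv:2202.12164.

\bibitem{CL} E. C\'epa and D. L\'epingle, Brownian particles with electrostatic repulsion on the circle: Dyson's model for unitary random matrices revisited, ESAIM Probab. Stat. 5 (2001).

\bibitem{CES} G. Cipolloni, L. Erd\H os and D. Schr\"oder, Optimal lower bound on the least singular value of the shifted Ginibre ensemble, Probab. Math. Phys. 1 (2020); arXiv:1908.01653.

\bibitem{DXZ} D. Dai, S.-X. Xu and L. Zhang, Gap probability for the hard edge Pearcey process, arXiv:2204.04625.

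\bibitem{DV} S. Delvaux and B. Vet\H o, The hard edge tacnode process and the hard edge Pearcey process with non-intersecting squared Bessel paths, Random Matrices Theory Appl. 4 (2015).

\bibitem{DF} P. Desrosiers and P. J. Forrester, A note on biorthogonal ensembles, J. Approx. Theory 152 (2008).

\bibitem{Du} J. Dub\'edat, Commutation relations for Schramm--Loewner evolutions, Comm. Pure Appl. Math. 60 (2007).

\bibitem{DE} I. Dumitriu and A. Edelman, Matrix models for beta ensembles, J. Math. Phys. 43 (2002).

\bibitem{Fo} P. J. Forrester, Log-gases and Random Matrices, Princeton University Press, 2010.

\bibitem{Fo13} P. J. Forrester, Probability densities and distributions for spiked and general variance Wishart $\beta$-ensembles, Random Matrices Theory Appl. 2 (2013).

\bibitem{FL} P. J. Forrester and D.-Z. Liu, Phase transitions for products of characteristic polynomials under Dyson Brownian motion, Acta Math. Sin. (Engl. Ser.) 37 (2021).

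\bibitem{FR} P. J. Forrester and E. M. Rains, Interpretations of some parameter dependent generalizations of classical matrix ensembles, Probab. Theory Related Fields 131 (2005).

\bibitem{Gi} M. Girotti, Gap probabilities for the generalized Bessel process: a Riemann--Hilbert approach, Math. Phys. Anal. Geom. 17 (2014).

\bibitem{GK} T. Guhr and H. Kohler, Recursive construction for a class of radial functions. I. Ordinary space, J. Math. Phys. 43 (2002).

\bibitem{Ho} L. H\"ormander, Hypoelliptic second order differential equations, Acta Math. 119 (1967).

\bibitem{Ka} J. Kaneko, Selberg integrals and hypergeometric functions associated with Jack polynomials, SIAM J. Math. Anal. 24 (1993).

\bibitem{Ku} J. Kuan, The multi-time hard-edge Pearcey kernel with inliers, arXiv:2612.04633.

\bibitem{KMW} A. B. J. Kuijlaars, A. Mart\'inez-Finkelshtein and F. Wielonsky, Non-intersecting squared Bessel paths: critical time and double scaling limit, Comm. Math. Phys. 308 (2011).

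\bibitem{OO} A. Okounkov and G. Olshanski, Shifted Jack polynomials, binomial formula, and applications, Math. Res. Lett. 4 (1997).

\bibitem{RR} J. A. Ram\'irez and B. Rider, Diffusion at the random matrix hard edge, Comm. Math. Phys. 288 (2009).

\bibitem{RR2} J. A. Ram\'irez and B. Rider, Spiking the random matrix hard edge, Probab. Theory Related Fields 169 (2017).

\bibitem{RRV} J. A. Ram\'irez, B. Rider and B. Vir\'ag, Beta ensembles, stochastic Airy spectrum, and a diffusion, J. Amer. Math. Soc. 24 (2011).

\bibitem{RRZ} J. A. Ram\'irez, B. Rider and O. Zeitouni, Hard edge tail asymptotics, Electron. Commun. Probab. 16 (2011).

\bibitem{Ro} M. R\"osler, Dunkl operators: theory and applications, in Lecture Notes in Math. 1817, Springer, 2003.

\bibitem{Ro20} M. R\"osler, Riesz distributions and Laplace transform in the Dunkl setting of type A, J. Funct. Anal. 278 (2020).

\bibitem{RV} M. R\"osler and M. Voit, Markov processes related with Dunkl operators, Adv. in Appl. Math. 21 (1998).

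\bibitem{Ru} I. Rumanov, Beta ensembles, quantum Painlev\'e equations and isomonodromy systems, arXiv:1408.3847.

\bibitem{St} R. P. Stanley, Some combinatorial properties of Jack symmetric functions, Adv. Math. 77 (1989).

\bibitem{YZ} L. Yao and L. Zhang, Asymptotics of the hard edge Pearcey determinant, arXiv:2209.12524.

\end{thebibliography}

\end{document}
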